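\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\G}{\mathcal G}
\newcommand{\W}{\mathcal W}
\newcommand{\Gw}{\Gamma_{\vec\omega}}

\begin{document}

\title{The One-dimensional Phase Diagram of a Ternary Ohta--Kawasaki Free Energy and the Rauzy Gasket}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

We determine the phases of the one-dimensional ternary Ohta--Kawasaki free energy, for all volume fractions and all interfacial tensions, when the three species attract one another equally and the long range term is strong. This includes the Ren--Wei model at equal volume fractions, for which Xu and Du drew a phase diagram by comparing 19 candidates. We prove that the periodic phases are exactly the patterns generated from four seeds by three substitutions. Each of them occupies an open convex region of tensions, where the global minimizers are exactly periodic, and these regions cover almost all tensions. For every choice of tensions, the proportions of the three kinds of interfaces determine the limiting statistics of the layers through an explicit map of the circle. This map ties the phase diagram to the Rauzy gasket and yields uncountably many aperiodic phases, one of them with Tribonacci proportions. The classification persists on an open subset of the full six-dimensional parameter space.

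\section{Introduction}

The Ohta--Kawasaki (O--K) free energy \cite{OK} describes microphase separation in diblock copolymers. Its ternary version \cite{NO,RW1} models polymers made of three monomer types $A,B,C$. In the strong segregation limit, a one-dimensional configuration is a partition of $\Omega=\mathbb R/\mathbb Z$ into finite unions of intervals $\Omega_1,\Omega_2,\Omega_3$ of prescribed measures $\omega_i>0$. Its free energy is
\begin{equation}\label{J}
J=\sum_{i<j}c_{ij}\,\#(\partial\Omega_i\cap\partial\Omega_j)
+\gamma\sum_{i,j}\Gamma_{ij}\int_\Omega\int_\Omega\big(1_{\Omega_i}(x)-\omega_i\big)G(x,x')\big(1_{\Omega_j}(x')-\omega_j\big)\,dx\,dx'.
\end{equation}
Here $G$ is the periodic Green's function of $-d^2/dx^2$, and the tensions $c_{ij}>0$ satisfy the triangle inequalities. The matrix $\Gamma$ is admissible in the sense of \cite{XD} and nondegenerate: it is symmetric and positive semi-definite, and its kernel is spanned by $\vec\omega$. The number of layers of a global minimizer grows like $\gamma^{1/3}$.

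With two species the layers have to alternate. With three there are exponentially many possible sequences, and the basic problem is to decide which ones the energy selects. Ren and Wei \cite[Conjecture 4.10]{RW2} conjectured that the answer is always $ABCABC\cdots$. Xu and Du \cite{XD} disproved this, and proposed phase diagrams by comparing the repetitions of 19 words, which they call repetends. Their work leaves three questions. Are the global minimizers periodic when $\gamma$ is large? What is the true list of repetends? Is there a rule behind the list?

We answer these questions for the matrix
\begin{equation}\label{matrix}
(\Gw)_{ij}=\frac{\delta_{ij}}{\omega_i}-1 ,
\end{equation}
with arbitrary volume fractions and tensions. Up to a factor, $\Gw$ is the only admissible matrix with equal off-diagonal entries. For $\omega_1=\omega_2=\omega_3$ it is a multiple of the matrix derived by Ren and Wei, so the lower diagram of \cite[Figure 3]{XD} is a special case. The answers are as follows. Periodicity holds for almost all tensions, but not for all. The list of repetends is infinite and has a short recursive description. The rule is that the layers follow the orbits of a three-interval exchange with flips, whose only parameters are the proportions of the three kinds of interfaces. We also show that these answers are stable under small changes of the matrix. Matrices far from \eqref{matrix} are not treated.

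The proof starts from an identity that turns the long range term into a sum of cubes. The main step is an exchange argument between two infinite minimizing configurations. It shows that a single real number attached to a layer decides the type of the next layer, in a monotone way. The argument involves no numerical computation.

Section \ref{background} reviews earlier work and Section \ref{results} states the results. Section \ref{reform} rewrites the energy as the action of a path. Section \ref{exchange} contains the exchange argument, and Section \ref{comb} classifies the patterns that it allows. Section \ref{phase} proves the main theorems, and Section \ref{discussion} lists open questions. Two compactness arguments are given in the appendices.

\section{Background and related studies}\label{background}

\subsection{Binary systems}

Periodicity of one-dimensional minimizers is well understood for two species; see M\"uller \cite{Mu}, Ren and Wei \cite{RW0}, Chen and Oshita \cite{CO}, and Giuliani, Lebowitz and Lieb \cite{GLL}. Reggiani \cite{Re} recently proved that lamellae are optimal at equal volume fractions on compatible tori of dimensions two to seven. In these problems the order of the layers is not in question.

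A nontrivial order appears when two length scales compete, as in lattice gases with convex repulsion \cite{Hu,BB} and in the Frenkel--Kontorova model \cite{AL,Au}. There the ground states follow a rotation of the circle, and the rotation number depends on the parameters through a devil's staircase. Our results are an analogue with two independent proportions in place of one rotation number. Several of our tools come from this subject: the exchange of tails \cite{AL}, calibrating functions \cite{CG,Fa}, convex duality between parameters and frequencies \cite{Ma}, and the idea that exponentially good periodic approximations make the aperiodic parameters rare \cite{Au,Bo}.

\subsection{Ternary systems}

Ren and Wei \cite{RW2} showed that the cyclic patterns are local minimizers of \eqref{J}. Van Gennip and Peletier \cite{GP} found the global minimizers for a degenerate matrix, which describes blends of diblock copolymers and homopolymers. Alama, Bronsard, Lu and Wang \cite{ABLW} studied planar minimizers in a droplet regime. For nondegenerate matrices in one dimension, Xu and Du \cite{XD} compared explicit candidates and explained the outcome by swapping layers. They noted that periodicity was unproved and that their list might be incomplete. Our starting point is their decomposition of an admissible matrix into three pair interactions.

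\subsection{The Rauzy gasket}

The Rauzy gasket is a fractal subset of a triangle \cite{AS}. It comes from the interval exchanges of Arnoux and Rauzy \cite{AR}. The circle maps $F_{\vec\nu}$ used below arose in the study of tiling billiards \cite{BDFI}. Hubert and Paris-Romaskevich \cite{HP} observed that their squares are the Arnoux--Rauzy maps, and Paris-Romaskevich \cite{PR} developed a renormalization for them. Lemma \ref{subst} is a symbolic form of that renormalization. Describing interval exchanges by a condition on the extensions of words, as in Definition \ref{orderdef}, is in the spirit of Ferenczi and Zamboni \cite{FZ}. We include proofs of the combinatorial facts that we need. What is new here is that these maps solve a minimization problem.

\section{Global minimizers in 1-D}\label{results}

We identify $A,B,C$ with $1,2,3$ modulo $3$. A \emph{$k$-interface} is an interface between the two types other than $k$, and $c_k$ is its tension. Thus $\vec c=(c_{23},c_{13},c_{12})$, and the allowed tensions form the cone
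\[
\mathcal C=\{\vec c\in(0,\infty)^3:\ \sigma_k:=c_{k+1}+c_{k+2}-c_k\geqslant0\text{ for all }k\}.
\]
Adjacent letters of a word are always different. For a cyclic word, $\vec N=(N_1,N_2,N_3)$ counts the interfaces of each kind. Its \emph{proportions} are $\vec N/(N_1+N_2+N_3)$, a point of $\Delta=\{\vec\nu\in[0,1]^3:\sum\nu_k=1\}$. Proportions are defined in the same way for shift-invariant probability measures on bi-infinite words. A \emph{$k$-free run} is a maximal block of consecutive letters different from $k$.

\begin{definition}\label{Wdef}
Let $s_C$ replace every $AC$ by $ABAC$ and every $BC$ by $BABC$. In other words, $s_C$ lengthens each finite $C$-free run by two letters. Define $s_A,s_B$ by permuting the letters. Let $\W$ be the set of cyclic words that contain all three letters and are obtained from one of
\[
ABC,\qquad AB,\qquad BC,\qquad CA
\]
by finitely many (possibly zero) applications of $s_A,s_B,s_C$. Mirror images are identified.
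\end{definition}

The words of $\W$ are primitive, that is, they are not repetitions of shorter words.

\begin{theorem}\label{main1}
Let $\vec\omega$ be arbitrary and $\Gamma=\Gw$. For each $w\in\W$ there is a nonempty convex cone $\mathcal C_w$, relatively open in $\mathcal C$, such that the following hold.
\begin{enumerate}
\item If $\vec c\in\mathcal C_w$ and $\gamma$ is large enough, then every global minimizer of \eqref{J} is a repetition of $w$ or of its mirror image, with the same layer widths in every copy.
\item The set $\mathcal C\setminus\bigcup_{w\in\W}\mathcal C_w$ has Hausdorff dimension at most two. In particular it has measure zero and is nowhere dense.
\item If $w\notin\W$ is primitive, there is no $\vec c\in\mathcal C$ for which repetitions of $w$ are global minimizers for arbitrarily large $\gamma$.
\end{enumerate}
\end{theorem}

\begin{remark}
Up to permutations of the letters, the 19 candidates of \cite{XD} are $ABC$ and
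\begin{gather*}
s_C(ABC)=ABABC,\qquad s_C(AC)=ABAC,\qquad s_C^2(AC)=ABABAC,\\
s_Cs_B(BC)=ABACBABC,\qquad s_C^2s_B(BC)=ABABACBABABC.
\end{gather*}
So all of them are true phases. There are infinitely many others, for instance $s_Cs_B(ABC)=ABACABABC$ and $s_Cs_B^2(AB)=ABACABABAC$. On the other hand, every word of $\W$ except $ABC$ has some proportion at least $1/2$. This rules out the pattern $CACBACB$ suggested in \cite[Section 7]{XD}.
\end{remark}

The next theorem covers all tensions, including the exceptional ones.

\begin{definition}\label{Fdef}
For $\vec\nu\in\Delta$, cut $\mathbb R/\mathbb Z$ into consecutive arcs $I_A,I_B,I_C$ of lengths $(1-\nu_k)/2$. Let $F_{\vec\nu}$ reflect each arc about its midpoint and then rotate the circle by $1/2$. Let $\mu_{\vec\nu}$ be the law of the bi-infinite sequence of arcs visited by the orbit of a uniformly distributed point.
\end{definition}

Let $\pi_k:\Delta\to\Delta$ replace $\nu_k$ by $1$ and then divide the vector by $2-\nu_k$. This is the action of $s_k$ on proportions. In the maximum norm, the derivative of $\pi_k$ along $\Delta$ is bounded by $1/(2-\nu_k)$. This bound is at most $1$ everywhere, and at most $2/3$ on $\pi_j(\Delta)$ for $j\neq k$. Hence, if each index occurs infinitely often in $k_1,k_2,\dots$, the triangles $\pi_{k_1}\cdots\pi_{k_r}(\Delta)$ shrink to a point. Let $\mathcal R$ be the uncountable set of these points. Its closure is the \emph{Rauzy gasket}. The sequence $1,2,3,1,2,3,\dots$ gives the Tribonacci point $(\tau,\tau^2,\tau^3)$, where $\tau+\tau^2+\tau^3=1$.

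\begin{theorem}\label{main2}
Let $\vec\omega$ be arbitrary and $\Gamma=\Gw$.
\begin{enumerate}
\item Let $\vec c\in\mathcal C$. Consider global minimizers with $\gamma\to\infty$ whose proportions converge to $\vec\nu$. For every finite word $v$, the mean of the frequencies of $v$ and of its mirror image converges to $\mu_{\vec\nu}[v]$.
\item For every $\vec\nu\in\mathcal R$ there is $\vec c$ in the interior of $\mathcal C$ for which the proportions of the global minimizers converge to $\vec\nu$ as $\gamma\to\infty$. For this $\vec c$, no periodic configuration attains the minimal energy per unit length \eqref{edef}.
\end{enumerate}
\end{theorem}

Finally, the classification does not depend on the exact equality of the off-diagonal entries.

\begin{theorem}\label{main3}
In the space of all parameters $(\vec\omega,\Gamma,\vec c)$ with $\vec c\in\mathcal C$, the set $\{\Gamma=\Gw\}$ has an open neighborhood $\mathcal O$ with the following properties.
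\begin{enumerate}
\item For each $(\vec\omega,\Gamma)$, statements (i)--(iii) of Theorem \ref{main1} and statement (i) of Theorem \ref{main2} hold for the tensions $\vec c$ with $(\vec\omega,\Gamma,\vec c)\in\mathcal O$. Some of the cones $\mathcal C_w$ may now be empty.
\item Fix $\vec\omega$, $w\in\W$ and $\vec\nu\in\mathcal R$. If $\Gamma$ is close enough to $\Gw$, then $\mathcal C_w$ contains such tensions, and Theorem \ref{main2}-(ii) holds for $\vec\nu$.
\end{enumerate}
\end{theorem}

\section{Reformulation of the free energy}\label{reform}

The letters $K$ and $\kappa$ denote positive constants that may change from line to line.

\subsection{Configurations as paths}

Dilate the cell to length $L=(\gamma\omega_1\omega_2\omega_3/3)^{1/3}$. Let $X_i$ be a primitive of $1_{\Omega_i}/\omega_i$; in the language of \cite{XD} it is the accumulated charge of type $i$. Put
\[
y_k=X_{k+2}-X_{k+1},\qquad \lambda_k=-\Gamma_{k+1,k+2}/\omega_k,\qquad Q(\vec y)=\sum_k\lambda_ky_k^2 .
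\]
Since $\Gamma\vec\omega=0$, we have $\sum_{i,j}\Gamma_{ij}\omega_i\omega_j(X_i-x)(X_j-x)=\omega_1\omega_2\omega_3\,Q(\vec y)$. The form $Q$ is positive definite on the plane $\sum y_k=0$. Integration by parts gives
\begin{equation}\label{Jpath}
J=\vec c\cdot\vec N+3\int_0^LQ(\vec y)\,dx,
\end{equation}
provided that $\vec y$ has mean zero. This choice of the constants of integration minimizes the right-hand side, so we may leave them free.

A \emph{path} is a sequence of layers of types $i_n\ne i_{n+1}$. Along layer $n$ the coordinate $X_{i_n}$ increases through an interval $[z_n^-,z_n^+]$, the other two coordinates are constant, and $dx=\sum\omega_i\,dX_i$. We call $T_n=z_n^+-z_n^-$ the \emph{size} of the layer and $z_n=(z_n^-+z_n^+)/2$ its \emph{center}. Its width is $\omega_{i_n}T_n$. Empty layers, with $T_n=0$, are allowed. Paths that differ by a translation along $(1,1,1)$ are identified. The \emph{mirror image} of a path is $-X(-x)$.

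The \emph{state} at a point of a layer of type $i$ is $(\vec y,i)$. A \emph{cycle} $Z$ is a finite path that returns to its initial state. Along a cycle every $X_i$ increases by the length $L$. We write $|Z|$ for its number of interfaces, and we identify it with its periodic extension. For $\vec c\in\mathcal C$, deleting an empty layer does not increase the energy. So the global minimizers of \eqref{J} minimize \eqref{Jpath} among all cycles of length $L$.

Let $\eta_n$ be the constant value of $y_{i_n}$ on layer $n$. We call it the \emph{value} of the layer. Define $\varepsilon_n=\pm1$ by $i_{n+1}=i_n+\varepsilon_n$, and let $k_n$ be the type different from $i_n$ and $i_{n+1}$. Set
\begin{equation}\label{tp}
\begin{gathered}
t_n=z_n^+-z_{n+1}^-=\varepsilon_n(\eta_n+\eta_{n+1}),\qquad
p_n=z_{n-1}^+-z_{n+1}^-=\tfrac12(\varepsilon_{n-1}+\varepsilon_n)\eta_n,\\
\text{so that}\quad T_n=t_{n-1}+t_n-p_n .
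\end{gathered}
\end{equation}
A layer is \emph{inner} if its two neighbors have the same type, and then $p_n=0$. Otherwise it is \emph{turning}. The pair $(\eta_n,\eta_{n+1})$ determines $\vec y$ at the interface between layers $n$ and $n+1$. Thus a bi-infinite path is the same as a sequence $(i_n,\eta_n)_{n\in\mathbb Z}$ with all $T_n\geqslant0$. We give such sequences the product topology. Taking the mirror image changes the signs of all $\eta_n$ and $\varepsilon_n$, and so does exchanging the names of two types.

\begin{proposition}\label{cubes}
Let $\Gamma=\Gw$, so that $\lambda_k=1/\omega_k$. Every cycle satisfies
\begin{equation}\label{cubic}
J=\sum_n\big(c_{k_n}+\lambda_{k_n}t_n^3+\lambda_{i_n}p_n^3\big),\qquad L=\sum_np_n .
\end{equation}
For a finite part of a bi-infinite path the same formulas hold up to a boundary term at each end. Transposing layers $n$ and $n+1$, with their sizes unchanged, changes $3\int Q\,dx$ by
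\begin{equation}\label{flip}
6\lambda_{k_n}T_nT_{n+1}(z_{n+1}-z_n).
\end{equation}
\end{proposition}

\begin{proof}
Write $\equiv$ for equality up to the differential of a function of $\vec y$, and let $\theta_k=\frac12y_k^2(dX_{k+1}+dX_{k+2})$. Then $y_k^2\,dX_{k+1}\equiv y_k^2\,dX_{k+2}\equiv\theta_k$. Since $\lambda_k\omega_k=1$,
\begin{equation}\label{forms}
Q\,dx\equiv\sum_k\lambda_k\theta_k+\sum_k(y_k^2\,dX_k-\theta_k)\equiv\sum_k\lambda_k\theta_k .
\end{equation}
Indeed, the second sum equals $\frac12\sum_ky_k^2(dy_{k+1}-dy_{k+2})$, which is a closed form on the plane $\sum y_k=0$.

Along a layer of type $i$ we have $6\sum_k\lambda_k\theta_k=dH_i$, where $H_i=\lambda_{i+1}y_{i+1}^3-\lambda_{i+2}y_{i+2}^3$. At the interface between layers $n$ and $n+1$,
\[
H_{i_n}-H_{i_{n+1}}=2\lambda_{k_n}t_n^3+\varepsilon_n\big(\lambda_{i_n}\eta_n^3+\lambda_{i_{n+1}}\eta_{n+1}^3\big).
\]
Summing over $n$ gives the formula for $J$. The formula for $L$ follows from $dx\equiv\frac13\sum dX_i$, from \eqref{tp}, and from $\sum t_n=2\sum p_n$.

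The form $\theta_k$ involves only $X_{k+1}$ and $X_{k+2}$. So replacing $AB$ by $BA$ changes only the integral of $\theta_C$. Since $d\theta_C=2(X_A-X_B)\,dX_A\wedge dX_B$, Green's formula gives \eqref{flip}.
\end{proof}

\subsection{Ground states}

In this subsection $\Gamma$ is general. Define
\begin{equation}\label{edef}
e=e(\vec c)=\inf\Big\{\frac{J(Z)}{3L(Z)}:\ Z\text{ is a cycle with }L(Z)>0\Big\}.
\end{equation}
This is a concave function of $\vec c\in[0,\infty)^3$, and by dilation it is homogeneous of degree $2/3$. A layer of size $T$ contributes at least $\kappa T^3$ to $\int Q\,dx$, so
\begin{equation}\label{lower}
J(Z)\geqslant |Z|\min_kc_k+\kappa L^3/|Z|^2 .
\end{equation}
Hence $e>0$ for positive tensions. For such tensions $e$ is continuous in $(\vec\omega,\Gamma,\vec c)$, because a small change of the parameters multiplies $J(Z)$ by a factor close to one, uniformly in $Z$. The \emph{action} of a finite path is
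\[
S=\vec c\cdot\vec N+3\int(Q-e)\,dx .
\]
It is nonnegative on cycles. The following lemma is proved in Appendix \ref{appA}.

\begin{lemma}\label{calib}
Let $\vec c\in\mathcal C$.
\begin{enumerate}
\item For each $M$ there is $K$ with this property. A finite path with at least $K$ layers and $S\leqslant M$ satisfies $|\vec y|\leqslant K$, and all three types occur among any $K$ of its consecutive layers.
\item There is a bounded, locally Lipschitz function $U$ of the state such that $U(-\vec y,i)=-U(\vec y,i)$ and such that the \emph{excess} $S+U(\text{initial state})-U(\text{final state})$ of every finite path is nonnegative.
\end{enumerate}
All bounds are locally uniform in the parameters.
\end{lemma}

We call any function with the properties in (ii) a \emph{calibration}. Given one, a \emph{ground state} is a bi-infinite path all of whose finite parts have zero excess. The set $\G$ of ground states is compact by (i), and it is invariant under shifts and mirror images. So is the set $\Sigma$ of their patterns $(i_n)$. A cycle with $S=0$ is a ground state.

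\begin{lemma}\label{basic}
\begin{enumerate}
\item Changing a finite part of a ground state cannot lower the action. Likewise, let $Z,Z'\in\G$. Suppose that the path $W$ agrees with $Z$ far to the left and with $Z'$ far to the right, and that $W'$ does the opposite. Then replacing $Z,Z'$ by $W,W'$ cannot lower the total action. In both cases, if the action does not increase, the new paths are ground states.
\item For every neighborhood $\mathcal N$ of $\G$ there is $\kappa>0$ such that every cycle $Z$ satisfies
\[
S(Z)\geqslant\kappa\,\#\{n\bmod|Z|:\text{ the shift of $Z$ by $n$ is not in }\mathcal N\}.
\]
\item If cycles $Z_j$ satisfy $J/3L\to e$, then $|Z_j|/L(Z_j)$ stays between two positive constants. Every limit of their word frequencies is an invariant measure carried by $\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The terms involving $U$ cancel, so the change of action equals the total excess of the new paths.

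(ii) There is $r$ such that a bi-infinite path lies in $\mathcal N$ whenever its layers $-r,\dots,r$ have excess below $1/r$. Otherwise Lemma \ref{calib} would give a limit path that has zero excess and is not in the interior of $\mathcal N$. The excesses of these windows, summed over one period of $Z$, add up to at most $(2r+1)S(Z)$.

(iii) The first claim follows from \eqref{lower}. Then $S(Z_j)=o(|Z_j|)$, and (ii) gives the second.
\end{proof}

\section{Exchange of layers between ground states}\label{exchange}

Until Section \ref{orderedsec} we assume that $\Gamma=\Gw$ and $\vec c\in\mathcal C$. The calibration is arbitrary. Since $c_{ij}=(\sigma_i+\sigma_j)/2$, the interfacial energy equals $\sum\sigma_{i_n}$ up to boundary terms. It therefore does not increase when we transpose or delete layers and then merge neighbors of equal type.

\subsection{A single ground state}

\begin{lemma}\label{single}
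Every ground state has the following properties.
\begin{enumerate}
\item All $T_n$ and $t_n$ are positive, and $p_n>0$ for turning layers.
\item If layer $n$ is inner, then $t_{n-1}=t_n=T_n/2$. If it is turning, then
\begin{equation}\label{EL}
\lambda_{k_{n-1}}t_{n-1}^2+\lambda_{i_n}\eta_n^2+\lambda_{k_n}t_n^2=e .
\end{equation}
\item $z_{n+1}^-\leqslant z_n\leqslant z_{n-1}^+$ for all $n$.
\item $Q<e$ at every interface.
\item If $\sigma_k=0$, there is no $k$-interface.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that no layer is empty. Then each $\eta_n$ can be varied in \eqref{cubic}. This gives \eqref{EL} for a turning layer. For an inner layer it gives $t_{n-1}^2=t_n^2$, and $t_{n-1}+t_n=T_n>0$. This proves (ii).

We claim that on a $k$-free run, the constant $X_k$ is the mean of the centers $z_n$ of the run, weighted by the widths. For a run of one layer this is (ii). Consider a longer run with $k=C$. By (ii), $t_n$ takes one value $t$ at the interfaces inside the run. By \eqref{EL} for the first and last layers, the function
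\[
R=\lambda_B(X_A-X_C)^2+\lambda_A(X_B-X_C)^2
\]
equals $e-\lambda_Ct^2$ at both ends of the run. Across layer $n$ it increases by $2\lambda_A\lambda_B\,\omega_{i_n}T_n(z_n-X_C)$. The claim follows.

By \eqref{flip}, $z_n\leqslant z_{n+1}$. Suppose that equality holds, and that the two types are $A,B$. Neither layer is inner, since by the claim the center of an inner layer is an endpoint of the intervals of its neighbors. So the local pattern is $CABC$, and $X_C=z_n$. Let $2\alpha$ and $2\beta$ be the two sizes. Then \eqref{EL} for layer $n$ reads
\[
\lambda_B\alpha^2+\lambda_A\beta^2+\lambda_C(\alpha+\beta)^2=e .
\]
The transposed path is also a ground state, with the same $t_{n-2}$ and the same $\eta_{n-1}=\alpha-\beta$. We have $t_{n-1}=\alpha$ before the transposition and $t_{n-1}=\beta$ after it. Layer $n-1$ is inner in one of the two paths and turning in the other. So (ii) gives
\[
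\lambda_B\alpha^2+\lambda_A\beta^2+\lambda_C(\alpha-\beta)^2=e ,
\]
a contradiction. Thus the centers increase strictly.

Now $z_{n-1}^+$ is the mean center of the $i_{n-1}$-free run that begins with layer $n$. So $z_{n-1}^+\geqslant z_n$, with strict inequality if layer $n$ is turning. Together with the mirror statement, this proves (iii) and (i). The increments of $R$ along a run are first negative and then positive, and their sum is zero. Hence $Q=\lambda_Ct^2+R<e$ at the interfaces inside the run, which is (iv). For (v), insert a layer of type $k$ and size $\delta$ at a $k$-interface, and increase the sizes of both neighbors by $\delta$. The action changes by $\sigma_k+3\delta(Q-e)+O(\delta^2)$, so $\sigma_k>0$.

Finally, suppose that a ground state has empty layers. Deleting one cannot lower the action, so each of them is turning and has a type $k$ with $\sigma_k=0$. At most one $\sigma_k$ vanishes, so no two empty layers are adjacent. Deleting all of them gives a ground state that has no empty layer and violates (v).
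\end{proof}

\begin{lemma}\label{determ}
A ground state is determined by the types and values of two consecutive layers.
\end{lemma}

\begin{proof}
Let $Z,Z'\in\G$ have the same $(i_n,\eta_n)$ for $n=-1,0$. If $i_1=i_1'$, then Lemma \ref{single} gives $t_0=t_0'$, so $\eta_1=\eta_1'$. Otherwise we may assume that $i_0=A$, $i_1=B$ and $i_1'=C$. Write $\eta=\eta_0$, $t=t_0$ and $t'=t_0'$. Layer $0$ is inner in one path and turning in the other, so $e=\lambda_A\eta^2+\lambda_Bt'^2+\lambda_Ct^2$. At the right end of layer $0$, the two values of $Q$ are
\[
\lambda_A\eta^2+\lambda_B(t-\eta)^2+\lambda_Ct^2\quad\text{and}\quad\lambda_A\eta^2+\lambda_Bt'^2+\lambda_C(t'+\eta)^2 .
\]
Both are less than $e$. This gives $t-\eta<t'$ and $t'+\eta<t$, which is impossible. Induction and mirror symmetry finish the proof.
\end{proof}

\subsection{Two ground states}

We shall use the identity
\begin{equation}\label{g}
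g(u,v,\delta):=(u+\delta)^3+(v-\delta)^3-u^3-v^3=3\delta\,(u+v)(u+\delta-v).
\end{equation}
The next proposition is the main step of the paper. We apply the exchange to the pair that violates the claim by the largest amount, over all three types at once. This extremal choice supplies the inequalities that make the exchange favorable.

\begin{proposition}\label{choice}
Let $Z,Z'\in\G$ satisfy $i_0=i_0'$, $\varepsilon_0=1$ and $\varepsilon_0'=-1$. Then $\eta_0>\eta_0'$.
\end{proposition}

\begin{proof}
Suppose not. By compactness, choose such a pair for which $D=\eta_0'-\eta_0\geqslant0$ is maximal. After a cyclic relabeling, $i_0=i_0'=A$, $i_1=B$ and $i_1'=C$. Write $\eta,\eta',t,t'$ for $\eta_0,\eta_0',t_0,t_0'$. By maximality, $\eta$ is the least value of an $A$ layer followed by $B$ in any ground state.

Let $l\geqslant1$ be the last layer of the $C$-free run of $Z$ that contains layer $0$. Define
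\[
a=X_A-X_C,\qquad b=X_B-X_C\qquad\text{at the right end of layer }l.
\]
Then $\{a,b\}=\{p_l,t_l\}$, so $a,b>0$. They enter \eqref{cubic} through $\lambda_Ba^3+\lambda_Ab^3$. Similarly, let $a'=X_A'-X_B'$ and $b'=X_C'-X_B'$ at the right end of the $B$-free run of $Z'$ that contains layer $0$. Exchanging the names $B$ and $C$ exchanges $(\eta,t,a,b)$ with $(-\eta',t',a',b')$.

\emph{Step 1: inequalities.} We claim that
\begin{equation}\label{ineq}
a\geqslant t-\eta,\qquad b\geqslant-\eta,\qquad \eta\leqslant t,\qquad b\geqslant\min\{t-t',\eta'\}.
\end{equation}
At the right end of layer $0$ we have $X_A-X_C=t-\eta$ and $X_B-X_C=-\eta$. This gives the first two inequalities.

Suppose that layer $1$ of $Z$ is inner. Then $t_1=t$, and the mirror image of layer $2$ is an $A$ layer followed by $B$, of value $2t-\eta$. Hence $2t-\eta\geqslant\eta$, which is the third inequality. Moreover $b\geqslant-\eta+T_1=2t-\eta\geqslant t$, which implies the fourth.

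Suppose that layer $1$ is turning. Then $l=1$ and $t-\eta=a>0$. The fourth inequality is trivial if $\eta'\leqslant0$. If $\eta'>0$, then layer $0$ of $Z'$ is inner, since otherwise $p_0'=-\eta'<0$. So layer $-1$ of $Z'$ is a $C$ layer followed by $A$, of value $t'-\eta'$. The mirror image of layer $2$ of $Z$ is a $C$ layer followed by $B$, of value $a-b=t-\eta-b$. The maximality of $D$, applied to these two $C$ layers, gives
\[
(t-\eta-b)-(t'-\eta')\leqslant\eta'-\eta .
\]
This says that $b\geqslant t-t'$, and \eqref{ineq} is proved.

\emph{Step 2: the exchange.} Let $\xi$ be the point of $[\eta,\eta']$ nearest to $t-t'$. Put $\delta_C=\xi-\eta$ and $\delta_B=\eta'-\xi$. If $\delta_C>0$, then $\xi\leqslant\min\{t-t',\eta'\}$, and \eqref{ineq} gives
\begin{equation}\label{room}
t'+\delta_C\leqslant a,\qquad \eta+\delta_C\leqslant b .
\end{equation}
By symmetry, if $\delta_B>0$ then $t+\delta_B\leqslant a'$ and $-\eta'+\delta_B\leqslant b'$.

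In the rest of the proof $X_B,X_C,X_B',X_C'$ denote the coordinates on layer $0$. Translate $Z'$ along $(1,1,1)$ so that $X_B-X_B'=\delta_B$ and $X_C'-X_C=\delta_C$. Let $W'$ follow $Z'$ up to the left end of layer $0$, and give its layers $n\geqslant0$ the types $i_n$ and the right endpoints $z_n^+$ of $Z$. After layer $l+1$ it coincides with $Z$. Define $W$ in the same way, with the roles of $Z$ and $Z'$ exchanged.

We must check that the sizes are nonnegative. By symmetry it suffices to treat $W'$, in which only layers $0$, $1$ and $l+1$ are new. Layer $1$ has size $T_1+\delta_B$. Layer $l+1$ has size $T_{l+1}-\delta_C$. By Lemma \ref{single}-(iii),
\[
T_{l+1}=2(z_{l+1}-X_C)\geqslant2(z_{l+2}^--X_C)\geqslant2\min\{a,b\}.
\]
If $\delta_C>0$, then \eqref{room} and \eqref{ineq} give $\delta_C\leqslant a$ and $\delta_C\leqslant b-\eta\leqslant2b$. So $T_{l+1}\geqslant\delta_C$. Layer $0$ runs from $(z_0')^-$ to $z_0^+$, and $z_0^+-(z_0')^+=t-t'-\xi$. If this difference is nonnegative, the size is positive. Otherwise $\xi=\eta$ and $\delta_C=0$. Then Lemma \ref{single}-(iii) and $t\geqslant\max\{0,\eta\}$ give
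\[
(z_0')^-\leqslant\max\{X_B',X_C'\}\leqslant\max\{X_B,X_C\}\leqslant z_0^+ .
\]

\emph{Step 3: the change of action.} The total length and the interfaces are unchanged. In $W'$ the numbers $t,a,b$ become $t+\delta_B$, $a-\delta_C$, $b-\delta_C$. In $W$ the numbers $t',a',b'$ become $t'+\delta_C$, $a'-\delta_B$, $b'-\delta_B$. The sum of the two terms $p_0^3$ increases by
\[
\eta'^3-\eta^3=\big[(\eta+\delta_C)^3-\eta^3\big]+\big[(-\eta'+\delta_B)^3-(-\eta')^3\big].
\]
No other term of \eqref{cubic} changes. So the total action changes by
\[
\lambda_B\,g(t',a,\delta_C)+\lambda_A\,g(\eta,b,\delta_C)+\lambda_C\,g(t,a',\delta_B)+\lambda_A\,g(-\eta',b',\delta_B).
\]
The first two terms are nonpositive by \eqref{g}, \eqref{room} and $\eta+b\geqslant0$. The last two are nonpositive by symmetry. By Lemma \ref{basic}-(i), $W$ is a ground state. It has the same $(i_n,\eta_n)$ as $Z$ for $n\leqslant0$, but a different $i_1$. This contradicts Lemma \ref{determ}.
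\end{proof}

\begin{proposition}\label{twist}
Let $Z,Z'\in\G$ satisfy $(i_0,i_1)=(i_0',i_1')$ and $(\eta_0,\eta_1)\neq(\eta_0',\eta_1')$. Then $(\eta_0-\eta_0')(\eta_1-\eta_1')<0$.
\end{proposition}

\begin{proof}
Suppose not. We may assume that the types are $A,B$, that $\eta_0\leqslant\eta_0'$, and that $\eta_1\leqslant\eta_1'$. Let $W$ take its types and values from $Z$ for $n\leqslant0$ and from $Z'$ for $n\geqslant1$, and let $W'$ do the opposite. Only the two numbers $t_0$ change. By \eqref{g} the action changes by
\[
-3\lambda_C(t_0+t_0')(\eta_0'-\eta_0)(\eta_1'-\eta_1)\leqslant0 .
\]
If $W$ and $W'$ are paths, they are therefore ground states. Lemma \ref{determ} then gives $Z=W=Z'$, a contradiction.

It remains to check the sizes. Only layer $0$ of $W'$ and layer $1$ of $W$ can shrink. The two cases are exchanged by taking mirror images and swapping the names $A,B$, so we treat the first. Note that $\eta_0'+\eta_1\geqslant t_0>0$. If the layer is inner, its size is $t_{-1}'+\eta_0'+\eta_1>0$. If it is turning, its size is
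\[
T=t_{-1}'+\eta_1=\eta_{-1}'+\eta_0'+\eta_1 .
\]
This is positive unless both $\eta_1$ and $\eta_{-1}'$ are negative. In that case layer $1$ of $Z$ and layer $-1$ of $Z'$ are inner, by Lemma \ref{single}-(i). The mirror image of layer $2$ of $Z$ is then an $A$ layer followed by $B$, of value $\eta_0+2\eta_1$. Layer $-2$ of $Z'$ is an $A$ layer followed by $C$, of value $-\eta_0'-2\eta_{-1}'$. Proposition \ref{choice} gives $2T\geqslant\eta_0+2\eta_1+\eta_0'+2\eta_{-1}'>0$.
\end{proof}

\subsection{Consequences for the patterns}\label{orderedsec}

\begin{definition}\label{orderdef}
A word $v=i_1\cdots i_m$ with $m\geqslant1$ has four extensions $i_0\,v\,i_{m+1}$, labelled by the signs $(\varepsilon_0,\varepsilon_m)$. The two extensions with $\varepsilon_0\varepsilon_m=(-1)^m$ are said to \emph{conflict}. A set of bi-infinite words is \emph{ordered} if it is invariant under shifts and mirror images, and no two words that occur in it conflict.
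\end{definition}

For example, $BAB$ conflicts with $CAC$, and $BABA$ conflicts with $CABC$.

\begin{corollary}\label{ordered}
The set $\Sigma$ is ordered.
\end{corollary}

\begin{proof}
Let the types of $Z,Z'\in\G$ agree at $1,\dots,m$ and differ at $0$ and at $m+1$. By Proposition \ref{choice}, $\eta_m-\eta_m'$ has sign $\varepsilon_m$. By the same proposition for the mirror images, $\eta_1-\eta_1'$ has sign $\varepsilon_0$. By Proposition \ref{twist}, the sign of $\eta_n-\eta_n'$ alternates in between. Hence $\varepsilon_0\varepsilon_m=(-1)^{m-1}$.
\end{proof}

We now return to general $\Gamma$. Choose cubic polynomials $\Psi_i(\vec y)$, depending continuously on the parameters, such that $d\Psi_i=3(Q-e)\,dx$ along layers of type $i$. Up to boundary terms,
\begin{equation}\label{h}
S=\sum_nh_{i_ni_{n+1}}(\eta_n,\eta_{n+1}),\qquad h_{ij}=c_{ij}+\Psi_i-\Psi_j .
\end{equation}
For a fixed pattern, the Hessian of $S$ with respect to $(\eta_n)$ is thus tridiagonal, and it is an affine function of $(\eta_n)$. From now on we use the calibration constructed in Appendix \ref{appA}. The next proposition is proved in Appendix \ref{appB}.

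\begin{proposition}\label{stable}
The set $\{\Gamma=\Gw\}$ has an open neighborhood $\mathcal O$ in the parameter space on which the following hold.
\begin{enumerate}
\item The set $\Sigma$ is ordered.
\item There are a neighborhood $\mathcal N$ of $\G$ and a locally uniform $\kappa>0$ with this property. If all shifts of a path lie in $\mathcal N$, then all $T_n\geqslant\kappa$, and the Hessian is at least $\kappa$. The latter holds for finitely supported variations and, for a cycle, for periodic variations.
\item If $\sigma_k=0$ at a point of $\mathcal O$, then for all nearby parameters no ground state has a $k$-interface.
\end{enumerate}
\end{proposition}

\section{Classification of ordered patterns}\label{comb}

We call a probability measure on bi-infinite words \emph{symmetric} if it is invariant under shifts and mirror images.

\begin{proposition}\label{unique}
The measure $\mu_{\vec\nu}$ is symmetric, has proportions $\vec\nu$, and has ordered support. Conversely, let $\mu$ be symmetric with proportions $\vec\nu$. If no two words of length at most $m$ and of positive $\mu$-measure conflict, then $\mu=\mu_{\vec\nu}$ on words of length at most $m$.
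\end{proposition}

\begin{proof}
The reflection of the three arcs conjugates $F_{\vec\nu}$ to its inverse, so $\mu_{\vec\nu}$ is symmetric. The map sends the last $\nu_{k+2}/2$ of the arc $I_k$ into $I_{k+1}$, and the first $\nu_{k+1}/2$ into $I_{k-1}$. It reverses orientation on both parts. So the proportions are $\vec\nu$. Moreover, the conclusions of Propositions \ref{choice} and \ref{twist} hold if $\eta_n$ denotes the signed distance from the $n$-th point of the orbit to the midpoint of its arc. The proof of Corollary \ref{ordered} shows that the support is ordered.

By symmetry, $\mu=\mu_{\vec\nu}$ on words of length at most two. Suppose that they agree up to length $r+1<m$, and let $v$ have length $r$. The measures of the four extensions of $v$ form a $2\times2$ table, whose row and column sums are the same for $\mu$ and $\mu_{\vec\nu}$. So $\mu-\mu_{\vec\nu}$ takes a common value $\delta$ on the two conflicting extensions, and $-\delta$ on the other two. For each measure, the smaller of the two conflicting entries is zero. Hence $\delta=0$.
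\end{proof}

In particular, a closed ordered set that carries an invariant measure with proportions $\vec\nu$ also carries $\mu_{\vec\nu}$.

\begin{lemma}\label{subst}
\begin{enumerate}
\item Let $\Lambda'$ be invariant under shifts and mirror images, with all $C$-free runs finite. Let $s_C\Lambda'$ consist of the images of its elements and their shifts. Then $\Lambda'$ is ordered if and only if $s_C\Lambda'$ is.
\item Let $\Lambda$ be a closed ordered set that carries $\mu_{\vec\nu}$, where $1/2\leqslant\nu_C<1$. If $\nu_C=1/2$, assume also that $\Lambda$ is the support of $\mu_{\vec\nu}$. Then $\Lambda=s_C\Lambda'$ for a closed ordered set $\Lambda'$. The proportions of invariant measures on $\Lambda$ are the images under $\pi_C$ of those on $\Lambda'$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof a run means a $C$-free run.

(i) If $v$ contains no $C$, its conflicting extensions are $CvC$ and the alternating one. Such a conflict occurs exactly when one run fits inside another without reaching either end. This means that the second run is longer by at least two if the first letters differ, and by at least three if they agree. Lengthening both runs by two does not affect this condition.

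A conflict in which $v$ contains a $C$ comes from two sequences aligned at that $C$, with $v$ as their maximal common block. Apply $s_C$ to both and keep the same $C$ aligned. Every run keeps its first and last letters. So the maximal common block is finite after the substitution exactly when it was finite before. It keeps its end letters and its neighboring letters, and its length changes by an even number. Hence the condition $\varepsilon_0\varepsilon_m=(-1)^m$ is unaffected.

(ii) The letter $C$ has frequency $(1-\nu_C)/2>0$, so some run is finite. By the first paragraph of (i), all runs in $\Lambda$ have bounded length. Their mean length under $\mu_{\vec\nu}$ is $(1+\nu_C)/(1-\nu_C)\geqslant3$. If some run in $\Lambda$ has length at least four, then $ABAB$ and $BABA$ occur, and these exclude runs of length one or two. Otherwise $\nu_C=1/2$ and every run has length three. In both cases we can shorten every run by two. This defines $\Lambda'$, which is ordered by (i). The substitution puts the invariant measures on $\Lambda'$ and $\Lambda$ in bijection. It adds two $C$-interfaces for each letter $C$, so it acts on proportions by $\pi_C$.
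\end{proof}

\begin{proposition}\label{words}
\begin{enumerate}
\item Let $w$ be a primitive cyclic word containing all three letters. The shifts of its periodic extension and their mirror images form an ordered set if and only if $w\in\W$.
\item Let $\vec\nu\in\mathcal R$, and let $\Lambda$ be a closed ordered set that carries $\mu_{\vec\nu}$. Then every invariant measure on $\Lambda$ has proportions $\vec\nu$, and $\Lambda$ contains no periodic word.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The four seeds give ordered sets, so the words of $\W$ do by Lemma \ref{subst}-(i). Conversely, suppose that the set is ordered. Then it is the support of $\mu_{\vec\nu}$, where $\vec\nu$ denotes the proportions of $w$. If some $\nu_k\geqslant1/2$, then $w=s_kw'$ by Lemma \ref{subst}-(ii). Either $w'$ is a two-letter seed, or we conclude by induction on the length.

Suppose that all $\nu_k<1/2$. The point at distance $d\in(0,\nu_{k+2}/2)$ from the right end of $I_k$ is mapped to the point at distance $\nu_{k+2}/2-d$ from the right end of $I_{k+1}$. So the distances $d_k=(1-2\nu_k)/4>0$ define an orbit of period three. All nearby points have the same itinerary, because $F_{\vec\nu}$ is locally an isometry. Hence $\cdots ABCABC\cdots$ has positive measure, and $w=ABC$.

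(ii) Write $\vec\nu=\pi_{k_1}\cdots\pi_{k_r}(\vec\nu^{\,r})$ with $\vec\nu^{\,r}\in\mathcal R$. Each $\vec\nu^{\,r}$ has positive coordinates, because every index recurs. So its coordinate $k_{r+1}$ lies strictly between $1/2$ and $1$, and Lemma \ref{subst}-(ii) can be applied indefinitely. The proportions of any invariant measure on $\Lambda$ therefore lie in all the triangles $\pi_{k_1}\cdots\pi_{k_r}(\Delta)$, so they equal $\vec\nu$. Finally, $\pi_k^{-1}$ acts projectively by subtracting the other two coordinates from the $k$-th. A positive integer vector cannot stay positive under infinitely many such steps. So $\vec\nu$ is not rational, and no word of $\Lambda$ is periodic.
\end{proof}

\section{Phase diagram of 1-D global minimizers}\label{phase}

We prove Theorems \ref{main1}, \ref{main2} and \ref{main3} together. Whenever we use ground states, the parameters lie in $\mathcal O$.

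For a cyclic word $w$ with three letters, let $E_w$ be the minimum of $3\int Q\,dx$ over cycles of length one with pattern $w$. Put $\vec\rho_w=\frac12\sqrt{E_w}\,\vec N(w)$. Minimizing $(\vec c\cdot\vec N+L^3E_w)/3L$ over $L$ gives $(\vec c\cdot\vec\rho_w)^{2/3}$. Hence $e^{3/2}=\inf_w\vec c\cdot\vec\rho_w$, and
\[
\Phi_w=\{\vec c\in(0,\infty)^3:\ \vec c\cdot\vec\rho_w=e(\vec c)^{3/2}\}
\]
is a convex cone. We define $\mathcal C_w=\mathcal C\cap\operatorname{int}\Phi_w$.

\begin{lemma}\label{decay}
There are locally uniform constants $K$ and $q<1$ such that $|\eta_0-\eta_0'|\leqslant Kq^m$ whenever $Z,Z'\in\G$ have the same types for $|n|\leqslant m$. Consequently, $\vec c\in\Phi_w$ if and only if the periodic extension of $w$ belongs to $\Sigma$.
\end{lemma}

\begin{proof}
Both paths are critical points of the cubic function \eqref{h}. So $d_n=\eta_n-\eta_n'$ solves $(Hd)_n=0$ for $|n|<m$, where $H$ is the mean of the two Hessians. Put $D_r=\sum_{|n|\leqslant r}d_n^2$. For $1\leqslant r<m$, test the equation with the restriction of $d$ to $|n|\leqslant r$. Proposition \ref{stable}-(ii) gives
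\[
\kappa D_{r-1}\leqslant\kappa D_r\leqslant K\big(|d_rd_{r+1}|+|d_{-r}d_{-r-1}|\big)\leqslant K(D_{r+1}-D_{r-1}).
\]
Thus $D_r$ grows geometrically, while $D_m\leqslant Km$. This proves the estimate. It follows that a ground state with a periodic pattern is itself periodic, and one period is a cycle with $S=0$. Conversely, a cycle with $S=0$ is a ground state.
\end{proof}

\subsection{Limiting statistics}

Take a cycle that is almost optimal in \eqref{edef}, repeat it, and dilate it slightly to fit the cell. This shows that global minimizers satisfy $J/3L\to e$ as $\gamma\to\infty$. By Lemma \ref{basic}-(iii), every limit of their word frequencies is carried by the ordered set $\Sigma$. Proposition \ref{unique} now gives Theorem \ref{main2}-(i), and Proposition \ref{words}-(i) gives Theorem \ref{main1}-(iii).

\begin{proposition}\label{realize}
Suppose that $\vec\nu\in\Delta$ is not a vertex. If $\Gamma$ is equal or close enough to $\Gw$, there is $\vec c$ such that $(\vec\omega,\Gamma,\vec c)\in\mathcal O$ and $\Sigma$ carries $\mu_{\vec\nu}$.
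\end{proposition}

\begin{proof}
The function $e$ is upper semicontinuous, so it has a maximizer on the compact set $\{\vec c\in\overline{\mathcal C}:\vec c\cdot\vec\nu=1\}$. We first show that for $\Gamma=\Gw$ no maximizer has a zero coordinate. Up to relabeling, such a point is $\vec c_0=(\sigma/2,\sigma/2,0)$. Consider a cycle with $m_A$ layers of type $A$ and $m_C$ layers of type $C$. We have
\[
\oint\theta_A=\oint y_A^2\,dX_C\geqslant\frac1{12}\sum_{i_n=C}T_n^3\geqslant\frac{L^3}{12m_C^2}.
\]
In the same way $\oint\theta_B\geqslant L^3/12m_C^2$ and $\oint\theta_C\geqslant L^3/12m_A^2$. By \eqref{forms}, the energy for the tensions $\vec c_0+\delta(1,1,1)$ satisfies
\[
J\geqslant\Big[\sigma m_C+\frac{(\lambda_A+\lambda_B)L^3}{4m_C^2}\Big]+\Big[\delta m_A+\frac{\lambda_CL^3}{4m_A^2}\Big].
\]
The first bracket is the limiting energy, for the tensions $\vec c_0$, of $m_C$ equal layers of type $C$ separated by equal and ever finer alternations of $A$ and $B$. So it is at least $3Le(\vec c_0)$. The second bracket is at least $\kappa\delta^{2/3}L$. Thus $e$ increases by at least $\kappa\delta^{2/3}$, while restoring $\vec c\cdot\vec\nu=1$ costs $O(\delta)$. So $\vec c_0$ is not a maximizer.

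As $\Gamma\to\Gw$, the function $e$ converges uniformly on this compact set. Its maximizers accumulate only at maximizers for $\Gw$. So for $\Gamma$ close to $\Gw$ they lie in $\mathcal C$ and give points of $\mathcal O$.

Let $\vec c$ be a maximizer. For tensions that violate a triangle inequality, lowering $c_k$ to $c_{k+1}+c_{k+2}$ does not change $e$, because an empty layer can be inserted at every $k$-interface. Hence $\vec c$ maximizes $e$ among all positive tensions with $\vec c\cdot\vec\nu=1$. So some supergradient of $e$ at $\vec c$ is a multiple of $\vec\nu$.

Near $\vec c$, the function $e$ is the minimum of a compact family of affine functions, namely the closure of the functions $J(Z)/3L(Z)$ whose value at $\vec c$ is at most $2e$. Every supergradient is therefore a convex combination of limits of $\vec N(Z_j)/3L(Z_j)$, taken along cycles with $J/3L\to e$. By Lemma \ref{basic}-(iii), each such limit is a positive multiple of the proportions of an invariant measure on $\Sigma$. A mixture of these measures has proportions $\vec\nu$. So $\Sigma$ carries $\mu_{\vec\nu}$.
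\end{proof}

For $\vec\nu\in\mathcal R$, combine this with Proposition \ref{words}-(ii). The proportions of the global minimizers converge to $\vec\nu$, and no cycle has $S=0$. All three kinds of interfaces occur, so all $\sigma_k>0$ by Proposition \ref{stable}-(iii). This proves Theorem \ref{main2}-(ii).

\subsection{Periodic phases}

Let $w\in\W$ and $\vec c\in\Phi_w$, and let $m$ be the length of $w$. Consider the directed graph $\mathcal H$ whose vertices and edges are the words of lengths $m$ and $m+1$ that occur in $\Sigma$. An edge leads from its prefix to its suffix, so a closed walk spells a cyclic word.

\begin{lemma}\label{walk}
If a positive combination of the vectors $\vec N$ of some closed walks in $\mathcal H$ is parallel to $\vec N(w)$, then each of these walks spells a repetition of $w$ or of its mirror image.
\end{lemma}

\begin{proof}
The walks and their mirror images define a symmetric measure with the proportions of $w$. It has no conflict up to length $m+1$. By Proposition \ref{unique}, it agrees on words of that length with the symmetric measure defined by $w$. So every block of $m+1$ letters in the walks occurs in the repetition of $w$ or of its mirror image. In particular the walks have period $m$, and the claim follows.
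\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}-(i)]
Let $\vec c\in\mathcal C_w$, and let $Z$ be a global minimizer of length $L$. As a competitor, repeat the optimal cycle with pattern $w$ and dilate it by a factor $1+O(1/L)$. The action of one copy is minimal, and zero, for the factor one. Hence $S(Z)=O(1/L)$.

For small $\vec b\perp\vec N(w)$ we have $e(\vec c\pm\vec b)=e(\vec c)$, so $|\vec b\cdot\vec N(Z)|\leqslant S(Z)$. As $\vec N(Z)$ is an integer vector, it is parallel to $\vec N(w)$ once $L$ is large. By Lemma \ref{basic}-(ii), for large $L$ the pattern of $Z$ is a closed walk in $\mathcal H$, and all shifts of $Z$ lie in the neighborhood $\mathcal N$ of Proposition \ref{stable}. Lemma \ref{walk} identifies the pattern.

The shift of $Z$ by $m$ layers is a minimizer with the same pattern. For a fixed pattern, $L$ is linear in $(\eta_n)$, and the Hessian is affine. So $J$ is strictly convex on the segment between the two minimizers, and they coincide.
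\end{proof}

\begin{proof}[Proof that $\mathcal C_w$ is nonempty]
Let $\vec\nu$ be the proportions of $w\in\W$. By Propositions \ref{unique} and \ref{words}-(i), $\mu_{\vec\nu}$ is the symmetric measure defined by $w$. Proposition \ref{realize} and Lemma \ref{decay} give $\vec c\in\Phi_w$ with $(\vec\omega,\Gamma,\vec c)\in\mathcal O$.

Suppose that some $\sigma_k=0$, and lower $c_k$ slightly to obtain $\vec c\,'$. By Proposition \ref{stable}-(iii) and Lemma \ref{basic}-(iii), almost optimal cycles for $\vec c\,'$ have $o(L)$ $k$-interfaces. So $e(\vec c\,')=e(\vec c)$ and $\vec c\,'\in\Phi_w$. We may therefore assume that $\vec c$ is in the interior of $\mathcal C$.

Let $P$ be the cone generated by the vectors $\vec N$ of the finitely many simple closed walks in $\mathcal H$. By Lemma \ref{walk}, the projection of $P$ onto the plane $\vec N(w)^\perp$ contains no line. So the vectors $\vec b\perp\vec N(w)$ that are nonnegative on $P$ form a set with nonempty interior in that plane. Fix such a vector $\vec b$.

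Let $Z$ be any cycle. Let $r$ be the number of its blocks of $m+1$ letters, per period, that do not occur in $\Sigma$. Its pattern is either a closed walk in $\mathcal H$, or it splits at these blocks into at most $r$ walks. Each walk consists of simple closed walks and a remainder of bounded length. Hence $\vec b\cdot\vec N(Z)\geqslant-K|\vec b|r$. Lemma \ref{basic}-(ii) gives $S(Z)\geqslant\kappa r$. So $e(\vec c+\vec b)\geqslant e(\vec c)$ if $\vec b$ is small. The energy of cycles with pattern $w$ is unchanged, so $\vec c+\vec b\in\Phi_w$.

Since $\Phi_w$ is a cone and $\vec c\cdot\vec N(w)>0$, it has interior points. By convexity it has interior points arbitrarily close to $\vec c$.
\end{proof}

\subsection{Exceptional tensions}

\begin{proof}[Proof of Theorem \ref{main1}-(ii)]
If $\Sigma$ contains a periodic word, then $\vec c\in\Phi_w$ for some $w\in\W$. In that case $\vec c$ lies in $\mathcal C_w$ or in $\partial\Phi_w$. These countably many boundaries of convex sets have dimension at most two. It remains to treat the tensions for which $\Sigma$ contains no periodic word. We may restrict them to a compact set on which all constants are uniform.

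For such $\vec c$, choose $\vec\nu$ such that $\Sigma$ carries $\mu_{\vec\nu}$. The point $\vec\nu$ is not rational, since otherwise all orbits of $F_{\vec\nu}$ would be periodic. Each iteration of $F_{\vec\nu}$ adds at most three points of subdivision, so at most $6m$ words of length $2m$ have positive measure. The measures of the words of length $2m+1$ form a circulation on the graph with these vertices. It is a positive combination of simple closed walks. Since $\vec\nu$ is not rational, two of them spell cyclic words $u,u'$ of length at most $6m$ whose vectors $\vec N,\vec N'$ are not parallel.

For each position $n$ in a period of $u$, choose a ground state $Z^n$ whose types match those of $u$ at the positions $n-m,\dots,n+m$. Let $\eta_n$ be the value of its layer $n$. By Lemma \ref{decay}, $\eta_{n\pm1}$ differ by $O(q^m)$ from the corresponding values of $Z^n$. For large $m$ the sizes \eqref{tp} are therefore bounded below, and we obtain a cycle with pattern $u$. Since $U$ is locally Lipschitz, each layer, together with the interface after it, has excess $O(q^m)$. So $J/3L\leqslant e+Kq^m$, and
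\[
0\leqslant\vec c\cdot\vec\rho_u-e^{3/2}\leqslant Kq^m .
\]
Let $\vec\rho(\vec N)$ be the shortest of the vectors $\vec\rho_v$ with $\vec N(v)=\vec N$. It does not depend on $\vec c$, and it satisfies the same inequalities. The same applies to $u'$, so
\[
\big|\vec c\cdot\big(\vec\rho(\vec N)-\vec\rho(\vec N')\big)\big|\leqslant Kq^m .
\]
Both vectors have length at least $e^{3/2}/|\vec c\,|$. The angle between them is at least $\kappa m^{-2}$, because $\vec N$ and $\vec N'$ are nonparallel integer vectors of length at most $6m$. Hence $\vec c$ lies within $Km^2q^m$ of one of at most $Km^6$ fixed planes. This holds for every large $m$, so the set of such $\vec c$ has Hausdorff dimension at most two.
\end{proof}

Every argument of this section applies throughout $\mathcal O$, and Proposition \ref{realize} applies to $\Gamma$ near $\Gw$. Thus Theorem \ref{main3} is proved as well.

\section{Discussion}\label{discussion}

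The results have a simple geometric summary. The proportions of the words descended from $ABC$ are the images of $(\frac13,\frac13,\frac13)$ under the maps $\pi_k$, one in each hole of the Rauzy gasket. The proportions of the words descended from two-letter seeds are the rational points of the gasket other than its three vertices. Each of these points is selected on an open region of tensions. The points of $\mathcal R$ are selected only on a null set, and they give aperiodic phases. The list is the same for all volume fractions. Only the positions of the regions change, and they are determined by the finite-dimensional cubic minimization problems that define $E_w$.

Several questions remain. The identity \eqref{cubic} is special to $\Gw$, and we have no explicit bound for the size of $\mathcal O$. In particular our results do not cover the Nakazawa--Ohta matrix, or the Ren--Wei matrix far from equal volume fractions. The same candidates appear in \cite[Figure 4]{XD} for the Nakazawa--Ohta matrix, so $\W$ may be relevant well beyond $\mathcal O$. We do not claim that it is complete there. Also, the threshold for $\gamma$ in Theorem \ref{main1}-(i) depends on the tensions, and we have not classified the defects that can occur below it. Finally, it would be interesting to know which dynamical system replaces $F_{\vec\nu}$ when there are four or more species.

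\appendix

\section{Construction of the calibration}\label{appA}

We prove Lemma \ref{calib}. First, there is $K_0$ such that $S\geqslant-K_0$ for all finite paths. Indeed, a path that avoids $\{Q\leqslant e\}$ has nonnegative action. For any other path, discard the parts before its first and after its last visit to this set. The rest can be closed to a cycle by boundedly many layers of bounded size, and cycles have $S\geqslant0$.

Suppose that a path has $S\leqslant M$. Then each of its subpaths has $S\leqslant M+2K_0$. A subpath on which $Q\geqslant2e$ thus has bounded length and boundedly many layers. So $\vec y$ stays bounded if the path has enough layers, or if one of its ends lies in a given bounded set. On a subpath that omits one type, the displacement of $\vec y$ is at least $\kappa$ times the length. Such a subpath therefore has bounded length. The bound on its action then bounds its number of layers. This proves (i).

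Let $U_0(\vec y,i)$ be the infimum of $S$ over all finite paths that end in the state $(\vec y,i)$. Then $-K_0\leqslant U_0\leqslant0$. By concatenation, $U_0(\text{final state})-U_0(\text{initial state})\leqslant S$ for every finite path.

To see that $U_0$ is locally Lipschitz, take a path with $S\leqslant0$ that ends in a bounded set. We move its endpoint by a small vector $\vec d$. If the path has fewer than $K$ layers, translate it. Otherwise its last $K$ layers contain all three types, and we increase the sizes of three of them by $O(|\vec d|)$. In both cases the action changes by $O(|\vec d|)$.

The mirror image of a path has the same action. So $U(\vec y,i)=\frac12\big(U_0(\vec y,i)-U_0(-\vec y,i)\big)$ is a calibration. All constants above are locally uniform in the parameters.\qed

\section{Perturbation of the parameters}\label{appB}

We prove Proposition \ref{stable}. Fix a parameter with $\Gamma=\Gw$ and a sequence of parameters converging to it. We show that along a subsequence (i) and (ii) hold with a uniform $\kappa$, and that $k$-interfaces are absent if $\sigma_k=0$ at the limit. It follows that these properties hold in a neighborhood of the fixed parameter. Shrink that neighborhood so that each $\sigma_k$ that is positive at its center stays positive. The union of these neighborhoods is the required set $\mathcal O$.

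By Lemma \ref{calib}, along a subsequence the calibrations converge locally uniformly to a calibration for the limit parameter. Let $\G_j$ and $\G$ be the corresponding sets of ground states. The sets $\G_j$ are uniformly bounded, and their limit points have zero excess. So every neighborhood of $\G$ contains $\G_j$ for large $j$. The claim about $k$-interfaces now follows from Lemma \ref{single}-(v).

By Lemma \ref{single} and compactness, $\G$ has a neighborhood $\mathcal N$ in which $\eta_0$ is bounded, $T_0$ and $t_0$ exceed $\kappa$, $p_0>\kappa$ if layer $0$ is turning, and one of the layers $0,\dots,K$ is turning. Consider a path all of whose shifts lie in $\mathcal N$. By \eqref{cubic}, its Hessian for the limit parameter is the quadratic form
\[
6\sum_n\big(\lambda_{k_n}t_n(d_n+d_{n+1})^2+\lambda_{i_n}p_nd_n^2\big).
\]
If $n'\geqslant n$ is the next turning layer, then $|d_n|\leqslant|d_{n'}|+\sum_{n\leqslant r<n'}|d_r+d_{r+1}|$. So this form is at least $\kappa\sum d_n^2$. The entries of the tridiagonal Hessian depend continuously on the parameters, uniformly over such paths. This proves (ii).

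For (i) it suffices to verify the conclusions of Propositions \ref{choice} and \ref{twist} for $\G_j$, because the proof of Corollary \ref{ordered} uses nothing else. The first is a strict inequality on a compact set, so it persists. Suppose that the second fails for pairs $Z_j,Z_j'\in\G_j$ along a subsequence. By Proposition \ref{twist} for $\G$, the difference between their values $(\eta_0,\eta_1)$ and $(\eta_0',\eta_1')$ tends to zero. Exchange the tails as in the proof of that proposition. For large $j$ the sizes stay positive, by (ii).

The mixed derivative $\partial_1\partial_2h$ in \eqref{h} is positive on the rectangle spanned by the two pairs of values, since it equals $6\lambda_{k_0}t_0$ in the limit. So the exchange does not increase the action, and the path $W$ with values $(\eta_0,\eta_1')$ is a ground state. Compare the stationarity equations of $W$ and $Z_j$ at layer $0$. This gives $\partial_1h(\eta_0,\eta_1')=\partial_1h(\eta_0,\eta_1)$, so $\eta_1=\eta_1'$. Comparing $W$ and $Z_j'$ at layer $1$ gives $\eta_0=\eta_0'$. This contradicts $(\eta_0,\eta_1)\ne(\eta_0',\eta_1')$.\qed

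\begin{thebibliography}{99}
\bibitem{ABLW} S. Alama, L. Bronsard, X. Lu and C. Wang, Periodic minimizers of a ternary non-local isoperimetric problem, arXiv:1912.08971.
\bibitem{AR} P. Arnoux and G. Rauzy, Repr\'esentation g\'eom\'etrique de suites de complexit\'e $2n+1$, Bull. Soc. Math. France 119 (1991).
\bibitem{AS} P. Arnoux and \v S. Starosta, The Rauzy gasket, in Further Developments in Fractals and Related Fields, Birkh\"auser, 2013.
\bibitem{Au} S. Aubry, The twist map, the extended Frenkel--Kontorova model and the devil's staircase, Physica D 7 (1983).
\bibitem{AL} S. Aubry and P. Y. Le Daeron, The discrete Frenkel--Kontorova model and its extensions I, Physica D 8 (1983).
\bibitem{BDFI} P. Baird-Smith, D. Davis, E. Fromm and S. Iyer, Tiling billiards on triangle tilings, and interval exchange transformations, arXiv:1809.07876.
\bibitem{BB} P. Bak and R. Bruinsma, One-dimensional Ising model and the complete devil's staircase, Phys. Rev. Lett. 49 (1982).
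\bibitem{Bo} T. Bousch, Le poisson n'a pas d'ar\^etes, Ann. Inst. H. Poincar\'e Probab. Statist. 36 (2000).
\bibitem{CO} X. Chen and Y. Oshita, Periodicity and uniqueness of global minimizers of an energy functional containing a long-range interaction, SIAM J. Math. Anal. 37 (2005).
\bibitem{CG} W. Chou and R. B. Griffiths, Ground states of one-dimensional systems using effective potentials, Phys. Rev. B 34 (1986).
\bibitem{Fa} A. Fathi, Th\'eor\`eme KAM faible et th\'eorie de Mather sur les syst\`emes lagrangiens, C. R. Acad. Sci. Paris 324 (1997).
\bibitem{FZ} S. Ferenczi and L. Q. Zamboni, Languages of $k$-interval exchange transformations, Bull. Lond. Math. Soc. 40 (2008).
\bibitem{GP} Y. van Gennip and M. A. Peletier, Copolymer--homopolymer blends: global energy minimisation and global energy bounds, Calc. Var. Partial Differential Equations 33 (2008).
\bibitem{GLL} A. Giuliani, J. L. Lebowitz and E. H. Lieb, Periodic minimizers in 1D local mean field theory, Comm. Math. Phys. 286 (2009).
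\bibitem{Hu} J. Hubbard, Generalized Wigner lattices in one dimension and some applications to tetracyanoquinodimethane (TCNQ) salts, Phys. Rev. B 17 (1978).
\bibitem{HP} P. Hubert and O. Paris-Romaskevich, Triangle tiling billiards and the exceptional family of their escaping trajectories: circumcenters and Rauzy gasket, arXiv:1804.00181.
\bibitem{Ma} J. N. Mather, Action minimizing invariant measures for positive definite Lagrangian systems, Math. Z. 207 (1991).
\bibitem{Mu} S. M\"uller, Singular perturbations as a selection criterion for periodic minimizing sequences, Calc. Var. Partial Differential Equations 1 (1993).
\bibitem{NO} H. Nakazawa and T. Ohta, Microphase separation of ABC-type triblock copolymers, Macromolecules 26 (1993).
\bibitem{OK} T. Ohta and K. Kawasaki, Equilibrium morphology of block copolymer melts, Macromolecules 19 (1986).
\bibitem{PR} O. Paris-Romaskevich, Trees and flowers on a billiard table, arXiv:1907.01178.
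\bibitem{Re} D. Reggiani, Global minimality of lamellae for isotropic Ohta--Kawasaki and Yukawa energies, arXiv:2610.08485.
\bibitem{RW0} X. Ren and J. Wei, On the multiplicity of solutions of two nonlocal variational problems, SIAM J. Math. Anal. 31 (2000).
\bibitem{RW1} X. Ren and J. Wei, Triblock copolymer theory: free energy, disordered phase and weak segregation, Physica D 178 (2003).
\bibitem{RW2} X. Ren and J. Wei, Triblock copolymer theory: ordered ABC lamellar phase, J. Nonlinear Sci. 13 (2003).
\bibitem{XD} Z. Xu and Q. Du, On the ternary Ohta--Kawasaki free energy and its one-dimensional global minimizers, arXiv:2111.09877.
\end{thebibliography}

\end{document}
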